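# Classifying Dec-POMDPs by the Dimension of Their Occupancy States

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact planners for decentralized partially observable Markov decision processes (Dec-POMDPs) reach long horizons when occupancy states can be stored in few dimensions. We ask how this dimension can grow with time, and whether its growth can be read from the model. For every finite model with $n$ states and any number of agents, we show that the dimension at time $t$ is either $O(t^{n-1})$ or $2^{\Omega(t)}$. This holds for randomized policies and, separately, for deterministic ones. For randomized policies, a polynomial-time test tells which case occurs. The same test determines the complexity of planning. Fix any environment shared by the agents, and let the input specify a private partially observable component for each agent and a joint reward. Exact finite-horizon planning is then PSPACE-complete if the dimension is polynomial, and NEXP-complete otherwise.

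## 1 Introduction

Finite-horizon Dec-POMDPs are NEXP-complete [Bernstein *et al.*, 2002], so exact methods depend on structure in the model. Dibangoye *et al.* [2013] plan over *occupancy states*, which are distributions over states and joint histories. Their algorithm, FB-HSVI, represents each local history by a feature vector and applies a lossless linear reduction to the features. It rests on the premise that the histories agents experience have a low-dimensional description.

The evidence for this premise comes from benchmarks and special cases. Yet it concerns a definite quantity, the dimension of the space spanned by an agent's features. Which growth rates can this dimension have? Can we predict the rate without running a planner? Does the rate measure the difficulty of the problem, or only the size of one representation?

We answer all three questions. The dimension is polynomial or exponential, with nothing in between (Theorems 1 and 2). For randomized policies, the case can be recognized in polynomial time (Theorem 3). Finally, the two cases are exactly the environments over which planning is PSPACE-complete and NEXP-complete (Theorem 4). This classifies every finite-state mechanism through which agents can interact, including mechanisms with hidden state, memory and noise.

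The link between dimension and complexity is algebraic. Whenever the dimension is not polynomial, signed local weights on histories make the environment act as a coin seen by two agents. The coin can be tossed repeatedly. This forces exponential dimension, and it also supports a reduction from tiling.

Section 2 gives background. Section 3 proves the results on dimension, and Section 4 presents the test and the complexity classification. Section 5 applies them to examples.

## 2 Background and related work

### 2.1 Dec-POMDPs, occupancy states and features

There are $m\ge2$ agents and $n=|S|$ states. A *letter* of agent $i$ is an action-observation pair $x_i=(a_i,z_i)\in X_i=A_i\times Z_i$. Each joint letter $x$ has an $n\times n$ matrix $M_x[s,s']=P(s',z\mid s,a)$, and the initial belief $b$ is a row vector. We call these data an *environment* $E$. Its entries are rational and listed explicitly. A Dec-POMDP adds a reward $R(s,a)$ and a horizon $T$, and asks for local policies that maximize the expected total reward. Deterministic policies attain the maximum.

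A joint history $\theta=x^1\cdots x^t$ has local components $\theta_1,\dots,\theta_m$. We write $M_\theta=M_{x^1}\cdots M_{x^t}$, which is the identity for the empty history. The occupancy state of a joint policy is
$$\eta^t[s,\theta]=(bM_\theta)[s]\prod_i\pi_i[\theta_i],$$
where $\pi_i[\theta_i]$ is the product of the probabilities that agent $i$ gives to its actions along $\theta_i$. The *feature* of $\theta_i$ is the vector $(s,\theta_{-i})\mapsto\eta^t[s,\theta]$. The *dimension* of $\eta^t$ is the largest dimension spanned by the features of one agent.

### 2.2 Compression and restricted interaction

Histories with proportional features can share one label without loss [Oliehoek *et al.*, 2009]. The number of such labels is at least the dimension. Oliehoek *et al.* [2013] analyze clustering for independent agents, and observe that for general problems one learns how well it works only by running it. Linear compression appears in [Boularias and Chaib-draa, 2008; Dibangoye *et al.*, 2013]. Altabaa and Yang [2024] bound the rank of a different matrix, which separates past from future rather than one agent from the others.

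Complexity is known for several particular forms of interaction. Independent agents that observe their local states give an NP-complete problem [Becker *et al.*, 2004], and small relaxations of independence restore NEXP-hardness [Allen and Zilberstein, 2009]. Witwicki and Durfee [2011] bound the cost of planning through measures of weak coupling. Closest in aim is the work of Shen *et al.* [2006], who relate membership in NP to succinct encodings of interaction histories. Our criterion is an efficiently decidable property of the dynamics, and it gives a completeness result on both sides.

Related growth classifications exist for the ambiguity of automata [Weber and Seidl, 1991] and the communication complexity of regular languages [Tesson and Thérien, 2005]. They do not cover the ranks studied here, where weighted paths can cancel.

## 3 The dimension of occupancy states

### 3.1 Preliminary definitions

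For a row vector $v$, let $H_i^t(v)$ be the matrix with rows $\theta_i$, columns $(\theta_{-i},s)$ and entries $(vM_\theta)[s]$, over all histories of length $t$. The feature matrix of any occupancy state is obtained from $H_i^t(b)$ by scaling rows and columns. For the uniformly random policy, all scale factors are nonzero. Hence
$$r_t=\max_i\ \operatorname{rank}H_i^t(b)$$
is the largest dimension at time $t$ under any joint policy. We write $d_t\le r_t$ for the largest dimension under deterministic policies.

Row $\theta_ix_i$ of $H_i^{t+1}(v)$ is the image of row $\theta_i$ of $H_i^t(v)$ under a linear map that depends only on $x_i$. Therefore
$$\operatorname{rank}H_i^{t+1}(v)\le|X_i|\operatorname{rank}H_i^t(v).\tag{1}$$
So an exponential lower bound along a sequence of times with bounded gaps extends to all large times.

For a function $f$ on joint histories of one length, $\operatorname{rk}_if$ is the rank of its matrix with rows $\theta_i$ and columns $\theta_{-i}$. It is subadditive in $f$, and multiplicative for the product $(f\otimes g)(\theta\theta')=f(\theta)g(\theta')$.

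A subspace $N$ of row vectors is *invariant* if $NM_x\subseteq N$ for all $x$. For invariant $N'\subseteq N$, a *coefficient* of $N/N'$ is a function $\theta\mapsto\lambda(eM_\theta)$, where $e\in N$ and $\lambda$ is a linear form vanishing on $N'$. We work over $\mathbb Q$ except in Section 3.3.

Let $W$ be the span of all vectors $bM_\theta$. Let $\mathcal M$ be the algebra spanned by the restrictions of all $M_\theta$ to $W$. Traces are taken on $W$ unless stated otherwise. For histories of length $t$, define $\tau_t(\theta)=\operatorname{tr}M_\theta$.

**Definition 1.** An environment is *thin* if $\operatorname{rk}_i\tau_t\le2n^4$ for all $i$ and $t$.

We also need a variant of $\tau_t$. Let $\Phi(\theta_i)$ be the function $(\theta_{-i},Y)\mapsto\operatorname{tr}(M_\theta Y)$, where $Y\in\mathcal M$. Let $h_{i,t}$ be the dimension spanned by the $\Phi(\theta_i)$ of length $t$. The algebra has a basis of at most $n^2$ matrices $M_w$, and $\theta\mapsto\operatorname{tr}(M_\theta M_w)$ is a restriction of $\tau_{t+|w|}$. Thus
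$$\operatorname{rk}_i\tau_t\ \le\ h_{i,t}\ \le\ n^2\sup_{t'}\operatorname{rk}_i\tau_{t'}.\tag{2}$$
In a thin environment, $h_{i,t}\le D:=2n^6$.

### 3.2 The dichotomy and its properties

The first lemma constructs the coin.

**Lemma 1.** *Let $\Gamma$ be a bilinear map with values in $\mathcal M$, such that the form $\operatorname{tr}\Gamma$ has rank greater than $2n^4$. There are vectors $\alpha_0,\alpha_1,\beta_0,\beta_1$ and an element $G$ of trace 1 with*
$$\Gamma(\alpha_u,\beta_v)=\delta_{uv}\,G\qquad(u,v\in\{0,1\}).$$

*Proof.* We choose pairs $(\alpha'_p,\beta'_p)$ for $p=0,\dots,n^2$ so that $G_p=\Gamma(\alpha'_p,\beta'_p)$ has trace 1 and $\Gamma(\alpha'_p,\beta'_q)=0$ for $p\ne q$. Given the earlier pairs, the vanishing conditions confine each of $\alpha'_p$ and $\beta'_p$ to a subspace of codimension at most $pn^2\le n^4$. Restricting to these subspaces lowers the rank of $\operatorname{tr}\Gamma$ by at most $2n^4$. The form is still nonzero, so the next pair exists.

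The $n^2+1$ elements $G_p$ are linearly dependent. After renumbering, $G_0=\sum_{p\ge1}c_pG_p$. Take $G=G_0$, $\alpha_0=\alpha'_0$, $\beta_0=\beta'_0$, $\alpha_1=\sum_{p\ge1}c_p\alpha'_p$ and $\beta_1=\sum_{p\ge1}\beta'_p$. □

The second lemma gives upper bounds. For a fixed agent $i$, call an invariant subspace $N$ *tame* if $\operatorname{rank}H_i^t(v)=O(t^{\dim N-1})$ for all $v\in N$. The zero subspace is tame.

**Lemma 2.** *Let $N'\subsetneq N$ be invariant, with $N'$ tame. If $\operatorname{rk}_i$ is bounded over all coefficients of $N/N'$ and all lengths, then $N$ is tame.*

*Proof.* Let $e_1,e_2,\dots\in N$ represent a basis of $N/N'$. Write $e_jM_x=\sum_kB_x[j,k]e_k+u_{j,x}$ with $u_{j,x}\in N'$. The entries of the products $B_\theta$ are coefficients of $N/N'$. For $\theta=x^1\cdots x^t$, induction on $t$ gives
$$e_jM_\theta=\sum_kB_\theta[j,k]\,e_k+\sum_{p=1}^t\sum_kB_{x^1\cdots x^{p-1}}[j,k]\;u_{k,x^p}M_{x^{p+1}\cdots x^t}.\tag{3}$$
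The first sum contributes bounded rank to $H_i^t(e_j)$. Split the second sum according to $p$, $k$ and the value $x$ of $x^p$. This gives $O(t)$ pieces. Each is the Kronecker product of a coefficient, the indicator of one letter, and $H_i^{t-p}(u_{k,x})$. The total rank is $O(t^{\dim N'})$. Subadditivity extends the bound to every $v\in N$. □

**Theorem 1.** *If $E$ is thin, then $r_t=O(t^{n-1})$. If instead $\operatorname{rk}_i\tau_\ell>2n^4$ for some $i$ and $\ell$, then $r_t=2^{\Omega(t)}$ and $\operatorname{rk}_i\tau_t$ is unbounded.*

*Proof.* Suppose $E$ is thin. We use Dickson's description of the radical of $\mathcal M$:
$$J=\{Y\in\mathcal M:\operatorname{tr}(YY')=0\text{ for all }Y'\in\mathcal M\}.$$
This is a two-sided ideal. All positive powers of an element of $J$ have trace zero, so its elements are nilpotent. A nil ideal of a finite-dimensional algebra is nilpotent. Hence the invariant subspaces $W_k=WJ^k$ decrease strictly from $W$ to $0$.

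Let $\lambda(eM_\theta)$ be a coefficient of $W_k/W_{k+1}$. The linear form $Y\mapsto\lambda(eY)$ vanishes on $J$, which is the kernel of the trace form. It therefore equals $Y\mapsto\operatorname{tr}(YY')$ for some $Y'\in\mathcal M$. So the coefficient has rank at most $h_{i,t}\le D$. Applying Lemma 2 along the chain shows that $W$ is tame for every agent, and $b\in W$.

Now suppose $\operatorname{rk}_i\tau_\ell>2n^4$, which implies $\ell\ge1$. Apply Lemma 1 to
$$\Gamma(\alpha,\beta)=\sum_{|\theta|=\ell}\alpha(\theta_i)\beta(\theta_{-i})\,M_\theta|_W.$$
Since $G$ is not nilpotent and the vectors $bM_w$ span $W$, some $bM_{w_0}$ lies outside the kernel of $G^n$. Then
$$bM_{w_0}G^k\ne0\quad\text{for all }k.\tag{4}$$
Consider histories formed by $w_0$ followed by $k$ blocks of length $\ell$. For $u,v\in\{0,1\}^k$, combine the rows of $H_i^{|w_0|+k\ell}(b)$ with weights $\alpha_{u_1}\otimes\dots\otimes\alpha_{u_k}$. Combine the columns with weights $\beta_{v_1}\otimes\dots\otimes\beta_{v_k}$, at a state $s$ where (4) is nonzero. The resulting entry is $\delta_{uv}(bM_{w_0}G^k)[s]$. The rank is thus at least $2^k$, and (1) gives $r_t=2^{\Omega(t)}$.

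The same weights applied to $\tau_{k\ell}$ give $\delta_{uv}\operatorname{tr}G^k$. As $G$ has a nonzero eigenvalue, $\operatorname{tr}G^k\ne0$ for infinitely many $k$. For these $k$, $\operatorname{rk}_i\tau_{k\ell}\ge2^k$. □

The upper bound used only that $W$ is invariant, contains $b$, and gives traces of bounded rank. So $E$ is also thin whenever the ordinary $n\times n$ traces have bounded rank for each agent.

Thinness is restrictive. In an ergodic environment it rules out any lasting dependence between the agents' histories. Let $P=|A|^{-1}\sum_xM_x$ be the state chain under uniformly random joint actions.

**Corollary 1.** *Suppose $P^g\to\mathbf 1\mu$ as $g\to\infty$. If $E$ is thin, then starting from $\mu$ under uniformly random actions, the agents' histories are mutually independent.*

*Proof.* The limit $\Pi$ of $P^g|_W$ lies in $\mathcal M$, and $\mu\in W$. The law of the history is proportional to $f_t(\theta)=\mu M_\theta\mathbf 1=\operatorname{tr}(M_\theta\Pi)$, so $\operatorname{rk}_if_t\le D$ for all $t$. Take $k$ blocks of length $t$ separated by gaps of length $g$. Summing $f_{kt+(k-1)g}$ over the gaps does not increase its rank. After division by $|A|^{(k-1)g}$, the sum converges to $f_t^{\otimes k}$. Hence $(\operatorname{rk}_if_t)^k\le D$ for all $k$, and $\operatorname{rk}_if_t=1$ for every $i$. □

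### 3.3 Deterministic policies

The occupancy MDP of Dibangoye *et al.* [2013] uses deterministic decision rules, and this can change the growth rate. If one agent simply observes the other's binary action, then $r_t=2^t$ but $d_t=1$. The difficulty is that an agent can use earlier random observations to imitate a randomized policy later. We handle this by induction on the set of agents allowed to randomize.

**Theorem 2.** *For every environment, either $d_t=O(t^{n-1})$ or $d_t=2^{\Omega(t)}$.*

*Proof.* It suffices to treat the features of agent 1. We work over $\mathbb C$.

Call a set of local histories of equal length *consistent* if any two that share their first $p$ letters take the same action in letter $p+1$. These are the sets compatible with a single deterministic policy. For a set $F$ of agents, an *$F$-box* is a product $\prod_jL_j$ of sets of local histories of one length, with $L_j$ consistent for $j\notin F$. Single histories are $F$-boxes, and so are concatenations of $F$-boxes.

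Let $\rho_F(v,t)$ be the largest rank of $H_1^t(v)$ restricted to an $F$-box. We must study $\rho_\emptyset(b,t)$. The function $\rho_F$ is subadditive in $v$ and increasing in $F$. It satisfies the analogue of (1), and $\rho_F(vM_w,t)\le\rho_F(v,t+|w|)$.

By downward induction on $|F|$, we construct an invariant subspace $U_F$ such that:

- (i) $\rho_F(v,t)=O(t^{\dim U_F-1})$ for all $v\in U_F$;
- (ii) $\rho_F(v,t)\ge2^{ct}$ for all $v\notin U_F$ and $t\ge t_0$, where $c>0$ and $t_0$ do not depend on $v$.

The case $F=\emptyset$ proves the theorem.

*Construction and (i).* A function $f$ on an $F$-box has several *sizes*: its rank $\operatorname{rk}_1f$ and, for each $j\notin F$, the number of distinct $\theta_j$ in its support. Each size is subadditive, and multiplicative under $\otimes$. Call $N/N'$ *narrow* if all sizes of all its coefficients are bounded over all $F$-boxes.

Start from $\sum_{j\notin F}U_{F\cup\{j\}}$, which is zero when $F$ contains every agent. This subspace satisfies (i). While the current subspace $N'$ has an invariant extension $N\supsetneq N'$ with $N/N'$ narrow, replace $N'$ by $N$. Let $U_F$ be the final subspace.

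Each replacement preserves (i). To see this, restrict (3) to an $F$-box, taking $L_j$ to contain all histories for $j\in F$. The first sum has bounded rank. Split each piece of the second sum further, by the first $p-1$ letters of the agents outside $F$. The prefixes of an $F$-box form an $F$-box, so by narrowness only boundedly many choices give a nonzero piece. Each such piece is the Kronecker product of a coefficient on an $F$-box and $H_1^{t-p}(u_{k,x})$ on an $F$-box. The estimate of Lemma 2 follows.

*Doubling.* Let $v\notin U_F$, and let $V$ be the span of all $vM_\theta$. Choose a minimal invariant $N$ with $U_F\subsetneq N\subseteq U_F+V$. Then $N/U_F$ is irreducible and not narrow. So some coefficient $f(\theta)=\lambda(eM_\theta)$ has one of its sizes at least $2n^2$ on some $F$-box $L^1$. Fix that size. Changing $e$ by an element of $U_F$, we may assume $e\in V$.

Burnside's theorem states that a unital algebra acting irreducibly on a finite-dimensional complex space contains every linear map. We use it to join histories, as Feng [2009] does for matrix norms. The map $u\mapsto\lambda(u)e$ on $N/U_F$ is a combination of at most $n^2$ maps $M_w$, so
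$$f(\theta)f(\theta')=\sum_wc_w\,f(\theta w\theta').$$
If $f$ has size at least $2^k$ on an $F$-box $L^k$, then the left side has size at least $2^{k+1}n^2$ on $L^kL^1$. Hence $f$ has size at least $2^{k+1}$ on some box $L^{k+1}=L^kwL^1$.

The lengths $t_k$ of these boxes satisfy $t_1\le\Lambda$ and $1\le t_{k+1}-t_k\le\Lambda$. Here $\Lambda$ can be chosen from the isomorphism type of $N/U_F$ alone. By the Jordan–Hölder theorem there are at most $n$ types, so one $\Lambda$ serves for all $v$.

*Proof of (ii).* The vector $e$ is a combination of at most $n$ vectors $vM_w$ with $|w|<n$. Thus $\rho_F(e,t)\le n|X_1|^n\rho_F(v,t)$, and it suffices to bound $\rho_F(e,t)$ from below. If the fixed size is the rank, then $\rho_F(e,t_k)\ge2^k$, and (1) finishes the proof.

Otherwise the size counts histories of some agent $j\notin F$. For large $t$, put $k=\lfloor t/(2\Lambda)\rfloor$ and $t'=t-t_k\ge t/2$. Choose $2^k$ histories $\theta^{(p)}\in L^k$ in the support of $f$, with distinct $j$-components. The vectors $u_p=eM_{\theta^{(p)}}$ lie outside $U_F$, hence outside $U_{F\cup\{j\}}$. By induction, each $H_1^{t'}(u_p)$ has rank at least $g=2^{c't'}$ on some $(F\cup\{j\})$-box, for a uniform $c'>0$.

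One box serves many of these vectors. Pick a remaining $u_p$ and a box on which it has rank at least $g$. Discard every vector of rank at least $g/n$ on that box. By subadditivity, the picked vector is outside the span of those that remain. So none remain after $n$ rounds. Some box $L'$ therefore gives rank at least $g/n$ for at least $2^k/n$ indices $p$.

Consider $H_1^t(e)$ on $L^kL'$. For each of these indices, form a group: the rows extending $\theta^{(p)}_1$ if $j=1$, and the columns extending $\theta^{(p)}_{-1}$ otherwise. Each group contains a copy of $H_1^{t'}(u_p)$ on $L'$, so it spans dimension at least $g/n$. We can greedily select $\lfloor\min(2^k,g)/n\rfloor$ independent rows or columns from distinct groups.

Keep only the histories of agent $j$ that occur in the selection. They have distinct prefixes in the consistent set $L^k_j$, so they are consistent. The result is an $F$-box of rank at least $\lfloor\min(2^k,g)/n\rfloor$. This is exponential in $t$, uniformly in $v$. □

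## 4 Recognizing and solving low-dimensional models

### 4.1 Testing thinness

Definition 1 involves all lengths and exponentially large matrices. Algorithm 1 avoids both.

> **Algorithm 1: The thinness test**
>
> Compute bases of $W$ and $\mathcal M$, and set $D\leftarrow2n^6$
> **for** each agent $i$ **do**
> &emsp;$\mathcal B\leftarrow\{\text{empty history}\}$
> &emsp;**for** $t=1,\dots,D$ **do**
> &emsp;&emsp;$\mathcal B\leftarrow$ a maximal subset of $\mathcal BX_i$ with linearly independent images under $\Phi$
> &emsp;&emsp;**if** $|\mathcal B|>D$ **then return** "not thin"
> **return** "thin"

We use Bergman's gap lemma [Krause and Lenagan, 2000, Chapter 2]. It concerns a set of words over a finite alphabet that contains every contiguous subword of its members. If such a set has at most $D$ words of length $D$ for some $D\ge1$, then its number of words of length $t$ is bounded in $t$.

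**Theorem 3.** *Algorithm 1 decides thinness in time polynomial in the size of $E$.*

*Proof.* Appending or prepending a joint letter $x$ amounts to replacing $Y$ by $M_xY$ or $YM_x$ in $\operatorname{tr}(M_\theta Y)$. So a linear relation among the $\Phi(\theta_i)$ survives when the same letter is added at either end of each history. In particular, $|\mathcal B|=h_{i,t}$ at step $t$, and thin environments are accepted by (2).

Conversely, suppose the algorithm accepts. Call $\theta_i$ *standard* if $\Phi(\theta_i)$ is outside the span of the images of lexicographically smaller histories of the same length. There are $h_{i,t}$ standard histories of length $t$. By the preceding observation, contiguous subwords of standard histories are standard. Since $h_{i,D}\le D$, Bergman's lemma shows that $h_{i,t}$ is bounded. Then $\operatorname{rk}_i\tau_t$ is bounded for each $i$, and $E$ is thin by Theorem 1.

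Bases of $W$ and $\mathcal M$ are found by repeatedly multiplying by the $M_x$ and keeping independent products. Independence of the $\Phi(\theta_i)$ is tested through their Gram matrix, with $Y$ ranging over the basis of $\mathcal M$. For local histories $x^1\cdots x^t$ and $\bar x^1\cdots\bar x^t$, the inner product is
$$\sum_Y\operatorname{tr}\Big[\prod_{p=1}^t\Big(\sum_{y\in X_{-i}}M_{(x^p,y)}\otimes M_{(\bar x^p,y)}\Big)(Y\otimes Y)\Big],$$
with the trace on $W\otimes W$. This takes polynomially many operations on numbers of polynomial length. □

### 4.2 Planning over a fixed environment

We now fix the way agents interact and let their tasks vary. A *private module* for agent $i$ has a finite set $Q_i$ of hidden states, an initial distribution, and its own actions and observations. At each step it draws a new state and an observation for agent $i$. Their law depends only on its current state, its action, and agent $i$'s letter in $E$. Modules use independent randomness, and affect neither $E$ nor one another.

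An instance of $\mathrm{PLAN}(E)$ consists of one module per agent, a reward on joint states and joint actions, a horizon in unary, and a threshold. Together with $E$, it forms a Dec-POMDP on $S\times Q_1\times\dots\times Q_m$. The question is whether the optimal value reaches the threshold.

**Theorem 4.** *$\mathrm{PLAN}(E)$ is PSPACE-complete if $E$ is thin, and NEXP-complete otherwise.*

Membership in NEXP holds for all Dec-POMDPs with unary horizon [Bernstein *et al.*, 2002]. PSPACE-hardness holds because one module can be any finite-horizon POMDP [Papadimitriou and Tsitsiklis, 1987]. We prove the two remaining bounds.

The upper bound describes a policy as a best response to a short list of parameters. This idea is used for independent agents in [Becker *et al.*, 2004; Petrik and Zilberstein, 2009].

**Proposition 1.** *Given a Dec-POMDP and a number $r\ge\max_{t<T}r_t$, its optimal value can be computed in space polynomial in its size, $T$ and $r$.*

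*Proof.* Fix deterministic policies for all agents except $i$. The value of a deterministic $\pi_i$ is the sum of $g_{t,\pi_i(\theta_i)}(\theta_i)$ over all $t<T$ and all $\theta_i$ of length $t$ compatible with $\pi_i$. Here
$$g_{t,a}(\theta_i)=\sum_{s,\theta_{-i}}(bM_\theta)[s]\;R\big(s,a,\pi_{-i}(\theta_{-i})\big),$$
where $\theta_{-i}$ ranges over histories compatible with $\pi_{-i}$.

The vector $g_{t,a}$ lies in the column space of $H_i^t(b)$. It is therefore a combination of at most $r$ independent columns. The multipliers solve a nonsingular system of order at most $r$ whose entries have polynomial length. By Cramer's rule, they too have polynomial length.

A *description* lists, for each $(t,a)$, at most $r$ column indices and multipliers within this length bound. Every description defines functions $g_{t,a}$. It then defines a policy through $V_T=0$ and
$$V_t(\theta_i)=\max_a\Big[g_{t,a}(\theta_i)+\sum_zV_{t+1}\big(\theta_i(a,z)\big)\Big],$$
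with ties broken in a fixed order. Depth-first recursion computes the action at any history in polynomial space.

We have shown that any deterministic policies of the other agents have a best response with a description. Start from an optimal joint policy, and replace the agents' policies one at a time by such best responses. The value never decreases, so some tuple of descriptions is optimal. Enumerate all tuples and evaluate each by summing over joint histories, reusing space. □

Consider an instance of $\mathrm{PLAN}(E)$. Each column of its matrix $H_i^t$ is the pointwise product of a scalar, a column of the corresponding matrix of $E$, and one of $|Q_i|$ functions of agent $i$'s own history. Its rank is thus at most $|Q_i|\,r_t$. If $E$ is thin, Theorem 1 and Proposition 1 place $\mathrm{PLAN}(E)$ in PSPACE. In particular, exact planning takes singly exponential time.

### 4.3 Hardness for every other environment

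The proof of Theorem 1 treated all agents except one as a single party. Private modules cannot apply joint weights, so we first locate the coin between two agents. The next lemma iterates an argument of Flanders [1962]. A three-party version appears in [Briët *et al.*, 2024].

**Lemma 3.** *Let $f$ be a multilinear form on $V_1\times\dots\times V_m$. Suppose that, for every $j\ne1$, fixing all arguments other than $1$ and $j$ always leaves a form of rank at most $K$. Then $\operatorname{rk}_1f\le(K+1)^{m-1}$.*

*Proof.* The case $m=2$ is immediate. For $m>2$, each $v\in V_m$ gives a linear map $F_v:V_2\otimes\dots\otimes V_{m-1}\to V_1^*$. By induction its rank is at most $K'=(K+1)^{m-2}$. Choose $v_0$ to maximize this rank. Every $F_v$ maps $\ker F_{v_0}$ into $\operatorname{im}F_{v_0}$, since otherwise $F_{v_0+\varepsilon v}$ would have larger rank for small $\varepsilon\ne0$.

Choose at most $K'$ product vectors $u_p$ that span the domain modulo $\ker F_{v_0}$. The image of every $F_v$ lies in $\operatorname{im}F_{v_0}+\sum_p\{F_{v'}u_p:v'\in V_m\}$. This space has dimension at most $K'+K'K$. □

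Suppose $E$ is not thin. By Theorem 1, after renumbering the agents, $\operatorname{rk}_1\tau_\ell>(2n^4+1)^{m-1}$ for some $\ell$. Lemmas 3 and 1 then give, after renumbering again, rational weights on local histories of length $\ell$ with
$$\sum_{|\theta|=\ell}\alpha_u(\theta_1)\,\beta_v(\theta_2)\prod_{i\ge3}\gamma_i(\theta_i)\;M_\theta|_W=\delta_{uv}\,G.\tag{5}$$
Multiplying all weights by one small constant puts them in $[-1,1]$. The rescaled $G$ is still not nilpotent, so (4) holds for some $w_0$. These data depend only on $E$.

We reduce from TILING, which is NEXP-complete [Papadimitriou, 1994] and is also the starting point of Bernstein *et al.* [2002]. An instance gives tile types, horizontal and vertical compatibility relations, an origin tile, and a side length in binary. It asks whether the square board has a compatible tiling with that tile at the origin. Choose the least $k$ with $2^k$ larger than the side. Encode a cell by $2k$ bits, least significant first in each coordinate.

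We need a joint history $w$ with $2k<|w|=O(k)$, and a state $s^*$, such that
$$c:=(bM_wG^{2k})[s^*]\ne0.$$
Start from $bM_{w_0}G^{4k+1}\ne0$. Since $G$ is a combination of matrices $M_\theta$ with $|\theta|=\ell$, we can replace the first $2k+1$ factors $G$, one at a time, by single matrices $M_\theta$ while keeping the product nonzero. This finds $w$ in polynomial time.

**The modules**

Every module has a clock, a hidden register $\sigma_i\in\{-1,0,1\}$ that starts at 1, and a hidden alarm. It prescribes its agent's action in $E$, and raises the alarm if the agent plays a different one.

1. *First phase, $|w|$ steps.* The prescribed actions are those of $w$. If agent $i$'s observation in $E$ departs from $w$, then $\sigma_i$ becomes 0. During the first $2k$ steps, modules 1 and 2 each show their agent an independent uniform cell, one bit at a time. At the next step these agents each name a tile, which their module stores.

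2. *Second phase, $2k$ blocks of $\ell$ steps.* Prescribed actions are independent and uniform, and each is shown in the preceding observation. At the start of block $p$, agents 1 and 2 each type a bit, meant to be bit $p$ of their cell. Let $u$ and $v$ be the typed strings. Module 1 has a hidden uniform offset $d\in\{(0,0),(1,0),(0,1)\}$, and computes $u'=u+d$ modulo $2^k$ bit by bit. At the end of block $p$, each module multiplies its register by a fresh random sign. The mean of this sign is $\alpha_{u'_p}$, $\beta_{v_p}$ or $\gamma_i$, evaluated on its agent's history in $E$ during that block.

3. *Checking the typed bits.* We use fingerprints, as in [Lipton, 1990]. Fix a prime $q$ between $4k$ and $8k$. Modules 1 and 2 each draw a hidden uniform $\xi\in\mathbb F_q$ and accumulate $\sum_p(\text{shown}_p-\text{typed}_p)\,\xi^{p-1}$. They raise the alarm if the final sum is nonzero.

Module 1 also records whether $u$ is the origin and whether $u$ and $u'$ lie on the board. This takes a constant number of bits. A *violation* occurs if both cells lie on the board and one of the following holds:

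- $d\ne(0,0)$ and the two stored tiles are incompatible in direction $d$;
- $d=(0,0)$ and the two stored tiles differ;
- $u$ is the origin and agent 1's tile is not the origin tile.

No module stores a whole cell, and $\ell$ is constant, so the modules have polynomial size. The only reward is paid in one final step:
$$-4\,[\text{some alarm}]\ -\ \operatorname{sign}(c)\,[s=s^*]\,[\text{violation}]\prod_i\sigma_i.\tag{6}$$

**Correctness**

Call a policy *obedient* if it plays the prescribed actions and types the bits it was shown. Given a deterministic joint policy $\pi$, let $\pi^\circ$ be obedient and copy all other choices of $\pi$. Run both with the same randomness. The runs agree unless $\pi$ disobeys. Let $\varepsilon$ be the probability that it does.

The second term of (6) lies in $[-1,1]$, so its expectation under $\pi$ exceeds that under $\pi^\circ$ by at most $2\varepsilon$. A wrong action always raises an alarm. The points $\xi$ affect no observation, so they are independent of the joint history. A nonzero polynomial of degree less than $2k$ has fewer than $2k$ roots, so a mistyped string raises an alarm with probability at least $1/2$. The expected penalty under $\pi$ is therefore at least $2\varepsilon$, while $\pi^\circ$ pays none. Hence some obedient policy is optimal.

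Under a deterministic obedient policy, only runs whose first phase follows $w$ contribute to the value. On those runs, the tiles named by agents 1 and 2 are functions $g_1$ and $g_2$ of their cells. Every pair of functions can occur. Given $u$, $v$ and $d$, applying (5) to each block yields
$$\mathbb E\Big[[s=s^*]\prod_i\sigma_i\Big]=|A|^{-2k\ell}\Big(bM_w\prod_{p=1}^{2k}\delta_{u'_pv_p}G\Big)[s^*]=|A|^{-2k\ell}\,c\,[u'=v].$$
The value of the policy is thus
$$-\frac{|c|}{3\cdot2^{4k}\,|A|^{2k\ell}}\cdot\#\{(u,d):\ g_1(u)\text{ and }g_2(u+d)\text{ give a violation}\}.$$
This is never positive. It is zero exactly when $g_1$ and $g_2$ agree on the board and form a valid tiling. So the optimal value is at least 0 if and only if a tiling exists. This completes the proof of Theorem 4. □

## 5 Examples

Table 1 applies the classification to several environments. Each entry is derived below.

| Environment | $r_t$ | $\mathrm{PLAN}(E)$ |
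|---|---|---|
| Finitely many irreversible phases of independent dynamics | polynomial | PSPACE-complete |
| A line of $n$ states with announced moves | $\Theta(t^{n-1})$ | PSPACE-complete |
| Multi-agent tiger, stopped at the first opening | polynomial | PSPACE-complete |
| Multi-agent tiger with resets | exponential | NEXP-complete |
| Lamp toggled when exactly one agent presses | bounded | PSPACE-complete |
| Lamp toggled when both agents press | exponential | NEXP-complete |

*Table 1: Dimension and planning complexity for six environments.*

**Phases.** Suppose the $M_x$ are block triangular, and each diagonal block is a Kronecker product of one matrix per agent, depending only on that agent's letter. The ordinary trace then has rank at most the number of blocks, so $E$ is thin. This covers a static target with conditionally independent sensors, the same sensors with a hidden change point, and a fixed total budget of messages.

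**Announced moves.** Let the state advance along a line with probability $1/2$ at each step until it reaches the end, with every move announced to all agents. Then $r_t=\sum_{j<n}\binom tj$. With one action per agent, $d_t=r_t$. So the exponent $n-1$ in Theorems 1 and 2 is attained.

**Tiger.** If opening a door leads to an absorbing state with independent observations, the tiger problem has the phase structure above. With the usual reset, the uniform-action chain is ergodic, and observations are correlated when both agents listen. By Corollary 1, that environment is not thin.

**Lamps.** Two agents each have a button and observe nothing in $E$. A lamp starts off. If it toggles when exactly one agent presses, its state depends only on the parity of each agent's presses, so $r_t\le2$. If it toggles when both press, then $\tau_t=1+(-1)^{\sum_pa_1^pa_2^p}$, which has rank at least $2^t-1$. Planning can therefore be NEXP-complete even though no agent receives any information about another.

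**Labels have no such dichotomy.** We adapt Okniński's matrix semigroup of intermediate growth, as presented in [Nathanson, 1999]. Let $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $V=\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$. Every agent has one action, and only agent 1 observes anything. Observations 0 and 1 have matrices $\frac14(U\oplus1\oplus0)$ and $\frac14(V\oplus1\oplus0)$. A third observation sends the remaining probability to state 4. Take $b=(\frac12,0,\frac12,0)$.

Cut a binary history after each 1. Its feature is proportional to $(N,Nj,1,0)$, where $N$ is the product of the lengths of the completed blocks and $j$ is the number of trailing zeros. Counting integer partitions bounds the number of labels by $2^{O(\sqrt t)}$. Using sets of primes below $\sqrt t$ as block lengths, padded with blocks of length one, gives $2^{\Omega(\sqrt t/\log t)}$ labels. The number of labels is neither polynomial nor exponential, although $r_t\le4$.

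## 6 Conclusion

The dimension of occupancy states grows either polynomially or exponentially. For randomized policies, the case is decidable in polynomial time, and it determines whether exact planning over the environment is PSPACE-complete or NEXP-complete. Thus, unless PSPACE equals NEXP, low dimension is necessary as well as sufficient for solving all tasks over an environment in polynomial space.

These results concern exact dimension and exact values. The gap in our reduction is exponentially small, so the classification for bounded rewards and inverse-polynomial error may differ. Hardness is also a worst-case statement over modules and rewards, and a particular task over a non-thin environment can be easy. Finally, Algorithm 1 classifies $r_t$. We leave open whether $d_t$ can also be classified in polynomial time.

## References

[Allen and Zilberstein, 2009] M. Allen and S. Zilberstein. Complexity of decentralized control: Special cases. In *NIPS*, 2009.

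[Altabaa and Yang, 2024] A. Altabaa and Z. Yang. On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993, 2024.

[Becker *et al.*, 2004] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR*, 22, 2004.

[Bernstein *et al.*, 2002] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4), 2002.

[Boularias and Chaib-draa, 2008] A. Boularias and B. Chaib-draa. Exact dynamic programming for decentralized POMDPs with lossless policy compression. In *ICAPS*, 2008.

[Briët *et al.*, 2024] J. Briët, M. Christandl, I. Leigh, A. Shpilka, and J. Zuiddam. Discreteness of asymptotic tensor ranks. In *ITCS*, 2024.

[Dibangoye *et al.*, 2013] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. In *IJCAI*, 2013. Extended version in *JAIR*, 55:443–497, 2016.

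[Feng, 2009] D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel Journal of Mathematics*, 170, 2009.

[Flanders, 1962] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

[Krause and Lenagan, 2000] G. R. Krause and T. H. Lenagan. *Growth of Algebras and Gelfand–Kirillov Dimension*. AMS, revised edition, 2000.

[Lipton, 1990] R. J. Lipton. Efficient checking of computations. In *STACS*, 1990.

[Nathanson, 1999] M. B. Nathanson. Number theory and semigroups of intermediate growth. *American Mathematical Monthly*, 106, 1999.

[Oliehoek *et al.*, 2009] F. A. Oliehoek, S. Whiteson, and M. T. J. Spaan. Lossless clustering of histories in decentralized POMDPs. In *AAMAS*, 2009.

[Oliehoek *et al.*, 2013] F. A. Oliehoek, M. T. J. Spaan, C. Amato, and S. Whiteson. Incremental clustering and expansion for faster optimal planning in Dec-POMDPs. *JAIR*, 46, 2013.

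[Papadimitriou, 1994] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3), 1987.

[Petrik and Zilberstein, 2009] M. Petrik and S. Zilberstein. A bilinear programming approach for multiagent planning. *JAIR*, 35, 2009.

[Shen *et al.*, 2006] J. Shen, R. Becker, and V. Lesser. Agent interaction in distributed POMDPs and its implications on complexity. In *AAMAS*, pages 529–536, 2006.

[Tesson and Thérien, 2005] P. Tesson and D. Thérien. Complete classifications for the communication complexity of regular languages. *Theory of Computing Systems*, 38, 2005.

[Weber and Seidl, 1991] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science*, 88, 1991.

[Witwicki and Durfee, 2011] S. J. Witwicki and E. H. Durfee. Towards a unifying characterization for quantifying weak coupling in Dec-POMDPs. In *AAMAS*, 2011.
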